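# Beyond the Embedding Index: A Sharp Condition for the Optimality of Random Features in Misspecified Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2026) proved that kernel ridge regression with random features (KRR-RF) attains the rate $n^{-2r/(2r+\gamma)}$ when $2r+\gamma>\alpha_0$. Here $r$, $\gamma$ and $\alpha_0$ are the source exponent, the capacity exponent and the $L^\infty$ embedding index. We replace $\alpha_0$ by a *trimmed index* $\alpha_*\le\alpha_0$ and obtain the same rate with the same number of features. The features may be unbounded, and the noise needs only a finite variance. The gain can be as large as the entire misspecified range left open before.

We also prove converse results. No hypothesis that is preserved when the kernel eigenvalues are lowered can reach below $\alpha_*$. For kernels with superpolynomial eigenvalue decay, KRR-RF has a nearly parametric rate whenever any estimator does. For the Gaussian kernel of bandwidth $h$ with standard Gaussian inputs, $\alpha_0=1$, whereas $\alpha_*=t/\operatorname{artanh}t$ with $t=h/\sqrt{h^2+4}$. If $2r>\alpha_*$, a sublinear number of plain Fourier features gives the error $n^{-1}\log^dn$. If $2r<\alpha_*$, every estimator is polynomially slower.

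*Keywords:* Random Features; Misspecified Models; Embedding Index; Leverage Scores; Weak Moments.

## 1 Introduction

Consider estimating the regression function $f_\rho(x)=\mathbb E[y\mid x]$ from $n$ independent copies of $(x,y)$. Kernel ridge regression (KRR) does so by penalized least squares in a reproducing kernel Hilbert space (RKHS). Random features (Rahimi and Recht, 2007) reduce the computation to a ridge regression in $M$ variables. Rudi and Rosasco (2017) showed that this reduction keeps the optimal rate of Caponnetto and De Vito (2007) when $f_\rho$ lies in the RKHS, that is, when $r\ge1/2$.

For the misspecified case $r<1/2$, the most general result we know is that of Wang (2026). It gives the rate $n^{-2r/(2r+\gamma)}$ for bounded features and noise with three moments, provided that
$$2r+\gamma>\alpha_0. \tag{1}$$
The same restriction appears for exact KRR (Fischer and Steinwart, 2020; Zhang, Li and Lin, 2024).

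The index $\alpha_0$ is defined by a supremum over the inputs. It can therefore be determined by a region that is irrelevant to prediction. This happens already for the Gaussian kernel with Gaussian inputs, where $\alpha_0$ takes its worst value, one. Two questions follow.

*Which property of the kernel and the design should take the place of the embedding index? When that property fails, is the obstacle in the proof, in the estimator, or in the statistical problem?*

Our contributions are as follows.

- **A weaker condition.** We discard the inputs of large leverage and ask whether the remaining inputs still control the regularized $L^2$ norm. This defines an index $\alpha_*\le\alpha_0$. Theorem 4 proves the optimal rate for $2r+\gamma>\alpha_*$, under weaker assumptions on the features and the noise as well.
- **Converse results.** Theorem 6 shows that $\alpha_*$ is the exact threshold for stability of the empirical norm. It is also the exact threshold for the rate to hold over all kernels with the same eigenfunctions and smaller eigenvalues. Corollary 8 characterizes, kernel by kernel, when a smooth kernel admits a nearly parametric rate.
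- **Explicit thresholds.** Theorem 9 computes the threshold for the Gaussian kernel with Gaussian inputs and shows that it binds all estimators. Proposition 10 gives a kernel satisfying all the standing assumptions of Wang (2026) for which (1) reads $2r+\gamma>1$, while our condition holds for every $r>0$.

**Organization.** Sections 2 and 3 fix the model and the estimator. Section 4 states the results, Section 5 relates them to earlier work, and Section 6 treats the examples. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Model Setup

The inputs have law $\rho_X$ on a measurable space $\mathcal X$, which need not be compact, and $y=f_\rho(x)+\varepsilon$ with $\mathbb E[\varepsilon\mid x]=0$. The space $L^2=L^2(\rho_X)$ is assumed separable. We write $\|\cdot\|$ for its norm and for operator norms, $|\cdot|$ for Euclidean norms, and $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. The symbol $1_A$ also denotes multiplication by the indicator of $A$.

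### 2.2 RKHS and its Leverage Functions

Let $(\Omega,\pi)$ be a probability space and let $\psi:\mathcal X\times\Omega\to\mathbb R$ be measurable. Put $\psi_\omega=\psi(\cdot,\omega)$ and
$$K(x,x')=\int\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega).$$
We assume throughout that $K(x,x)\le\kappa^2$. The integral operator $L=\mathbb E[\psi_\omega\otimes\psi_\omega]$ has positive eigenvalues $\mu_j$ with orthonormal eigenfunctions $e_j$. The singular value decomposition of $\psi$ reads
$$\psi(x,\omega)=\sum_j\sqrt{\mu_j}\,e_j(x)\chi_j(\omega), \tag{2}$$
with $(\chi_j)$ orthonormal in $L^2(\pi)$. After removing a null set from $\mathcal X$, we have $K(x,x')=\sum_j\mu_je_j(x)e_j(x')$ everywhere. The RKHS $\mathcal H$ consists of the sums $f=\sum_ja_je_j$ with $\|f\|_{\mathcal H}^2=\sum_ja_j^2/\mu_j<\infty$.

For $\lambda>0$ let $L_\lambda=L+\lambda I$, $P_\lambda=LL_\lambda^{-1}$ and $\mathcal N(\lambda)=\operatorname{Tr}P_\lambda$. The leverage of an input and the leverage of a feature are
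$$\ell_\lambda(x)=\sum_j\frac{\mu_j}{\mu_j+\lambda}e_j(x)^2,\qquad F_\lambda(\omega)=\|L_\lambda^{-1/2}\psi_\omega\|^2=\sum_j\frac{\mu_j}{\mu_j+\lambda}\chi_j(\omega)^2 .$$
Both have mean $\mathcal N(\lambda)$. For a measurable set $A$, define
$$\eta_\lambda(A)=\|1_AP_\lambda1_A\|=\|P_\lambda^{1/2}1_AP_\lambda^{1/2}\|=\sup_{0\ne f\in\mathcal H}\frac{\|1_Af\|^2}{\|f\|^2+\lambda\|f\|_{\mathcal H}^2}<1 .$$
This set function is monotone and subadditive. Bounding the norm by the trace gives
$$\eta_\lambda(A)\le\int_A\ell_\lambda\,d\rho_X. \tag{3}$$

## 3 Kernel Ridge Regression with Random Features (KRR-RF)

The KRR estimator $\widehat f_\lambda$ minimizes $n^{-1}\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$ over $\mathcal H$. For its random feature version, draw $\omega_1,\dots,\omega_M$ from $\pi$, independently of each other and of the data, and let $\phi_M(x)=M^{-1/2}(\psi(x,\omega_k))_{k\le M}$. Then
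$$\widehat f_{\lambda,M}=\phi_M^\top\widehat\theta,\qquad\widehat\theta=\arg\min_{\theta\in\mathbb R^M}\ \frac1n\sum_{i=1}^n\big(\phi_M(x_i)^\top\theta-y_i\big)^2+\lambda|\theta|^2 .$$
This is the estimator studied by Wang (2026). The trimming below occurs only in the analysis.

## 4 Main Results

### 4.1 Assumptions

Condition (1) holds automatically for $r>1/2$, so we consider $r\le1/2$. We exclude $\gamma=0$, which forces $L$ to have finite rank.

**Assumption 1 (Source condition).** $f_\rho=L^rg_\rho$ with $\|g_\rho\|\le R$ and $0<r\le1/2$. We call the set of such functions the *source ball*.

**Assumption 2 (Capacity condition).** $\mathcal N(\lambda)\le Q^2\lambda^{-\gamma}$ for all $\lambda>0$, where $0<\gamma\le1$.

**Assumption 3 (Compatibility in the mean).** Let $T(\lambda,m)=\mathbb E[F_\lambda1\{F_\lambda>m\}]$. There are $F_0>0$ and $\zeta\ge0$ such that $T(\lambda,F_0\lambda^{-\zeta})\to0$ as $\lambda\to0$.

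The usual compatibility condition $\sup_\omega F_\lambda\le F_0\lambda^{-\zeta}$ is the case $T=0$. Bounded features satisfy it with $\zeta=1$.

**Assumption 4 (Noise condition).** $\mathbb E[|\varepsilon|^p\mid x]\le\sigma^p$ for some real $p\in[2,4]$.

Let $k_\beta=\sum_j\mu_j^\beta e_j^2$. The embedding index is $\alpha_0=\inf\{\beta\in[\gamma,1]:k_\beta\in L^\infty\}$. We replace it by the following quantity.

**Definition 1 (Trimmed index).** For $\lambda,b>0$, let
$$\Theta(\lambda,b)=\frac1{1-\eta_\lambda(\{\ell_\lambda>b\})},\qquad\alpha_*=\inf\Big\{a>0:\ \limsup_{\lambda\to0}\Theta(\lambda,\lambda^{-a})<\infty\Big\}.$$

Equivalently, $\Theta(\lambda,b)$ is the smallest constant such that
$$\|f\|^2+\lambda\|f\|_{\mathcal H}^2\le\Theta\Big(\int_{\{\ell_\lambda\le b\}}f^2\,d\rho_X+\lambda\|f\|_{\mathcal H}^2\Big)\qquad\text{for all }f\in\mathcal H .$$
It is nonincreasing in both arguments. The embedding condition makes the set of large leverage null. Definition 1 only forbids smooth functions from concentrating almost entirely on it. The next criterion is convenient in examples.

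**Proposition 2.** *Suppose $k_\beta\in L^s(\rho_X)$ for some $\beta\in(0,1]$ and $s\in(1,\infty]$. Then for every $a>\beta/(1-1/s)$, as $\lambda\to0$,*
$$\int_{\{\ell_\lambda>\lambda^{-a}\}}\ell_\lambda\,d\rho_X\to0\qquad\text{and}\qquad\Theta(\lambda,\lambda^{-a})\to1 .$$
*In particular, $\alpha_*\le\alpha_0\le1$.*

### 4.2 Learning Rates of KRR-RF

We begin with a finite-sample bound, which involves the approximation error
$$\mathcal A(\lambda)=\inf_{f\in\mathcal H}\big\{\|f-f_\rho\|^2+\lambda\|f\|_{\mathcal H}^2\big\}=\lambda\langle f_\rho,L_\lambda^{-1}f_\rho\rangle .$$

**Theorem 3.** *Let $f_\rho\in L^2$ and let Assumption 4 hold. Fix $\lambda,b,m>0$ and $\delta\in(0,1/9)$. Put $\Theta=\Theta(\lambda,b)$ and $N=\mathcal N(\lambda)+\log(1/\delta)$. Suppose that*
$$T(\lambda,m)\le\frac\delta8,\qquad M\ge35\,m\log\frac{8N}\delta, \tag{4}$$
*and that $n\ge420\,\Theta^2b\log(16n/\delta)$. Then, with probability at least $1-9\delta$,*
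$$\|\widehat f_{\lambda,M}-f_\rho\|^2\le C\,\Theta\,\frac{\mathcal A(\lambda)}\delta+C\,\Theta^2\,\frac{\sigma^2}n\Big(N+(N/\delta)^{2/p}\Big),$$
*where $C$ is an absolute constant.*

Our main theorem follows.

**Theorem 4.** *Let Assumptions 1–4 hold and suppose that*
$$2r+\gamma>\alpha_* .$$
*Let $\lambda=n^{-1/(2r+\gamma)}$, $\delta\in(0,1)$ and $M\ge70F_0\,n^{\zeta/(2r+\gamma)}\log(n/\delta)$. Each of the following holds with probability at least $1-\delta$ for $n\ge n_0$, with $C$ independent of $n$, $M$ and $\delta$.*

*(a) For every $p\ge2$,* $\ \|\widehat f_{\lambda,M}-f_\rho\|^2\le C\delta^{-1}n^{-\frac{2r}{2r+\gamma}}$.

*(b) If $p>2$ and $r<1/2$, then*
$$\|\widehat f_{\lambda,M}-f_\rho\|^2\le Cn^{-\frac{2r}{2r+\gamma}}. \tag{5}$$

*(c) If $p>2$ and $\Theta(\lambda,\lambda^{-a})\to1$ as $\lambda\to0$ for some $a<2r+\gamma$, then (5) holds.*

*The threshold $n_0$ depends on $\delta$, on $(\psi,\pi,\rho_X)$ and on the constants in the assumptions. Only in (b) may it also depend on $f_\rho$.*

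When $\mu_j\asymp j^{-1/\gamma}$, this rate is minimax optimal (Zhang, Li and Lin, 2024; Wang, 2026, Section 4.4).

**Remark 5.** By Proposition 2, condition (1) implies the hypothesis of (c). For $r\le1/2$, part (c) therefore recovers both the light-tailed and the heavy-tailed rates of Wang (2026), with the same feature budget and without the factor $\log^2(c/\delta)$. We do not quantify $n_0$ in (b) and (c). Explicit sample sizes for (a) follow from Theorem 3.

### 4.3 Sharpness of the Trimmed Index

We say that a kernel $K'$ is *dominated* by $K$ if $K'=\sum_j\mu_j'\,e_j\otimes e_j$ with $0<\mu_j'\le\mu_j$. Passing to $K'$, with the features $\sum_j\sqrt{\mu'_j}\,e_j\chi_j$, decreases $P_\lambda$, $\ell_\lambda$, $F_\lambda$ and $k_\beta$. It therefore preserves Assumptions 2 and 3, condition (1), and our condition $2r+\gamma>\alpha_*$. In particular, Theorem 4 applies to every dominated kernel, with its own source ball.

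**Theorem 6.** *Let Assumption 2 hold, let $r>0$ satisfy $2r+\gamma<\alpha_*$, and put $\lambda_n=n^{-1/(2r+\gamma)}$.*

*(a) Along a subsequence of sample sizes,*
$$\sup_{0\ne f\in\mathcal H}\frac{\|f\|^2}{\|f\|_n^2+\lambda_n\|f\|_{\mathcal H}^2}\to\infty\quad\text{in probability.}$$

*(b) For every noise law there are a kernel $K'$ dominated by $K$ and a function $f_\rho$ in the source ball of $K'$ such that KRR with $K'$ satisfies*
$$\limsup_{n\to\infty}\ \mathbb P\Big(\|\widehat f_{\lambda_n}-f_\rho\|^2>Cn^{-\frac{2r}{2r+\gamma}}\Big)\ge\frac12\qquad\text{for every }C .$$
*For every feature representation of $K'$, there are integers $M_n^0$ such that the same holds for KRR-RF with any $M_n\ge M_n^0$.*

Thus, apart from the boundary case $2r+\gamma=\alpha_*$, ours is the weakest sufficient condition that is inherited by dominated kernels. We do not claim that the rate always fails for $K$ itself. The next subsection gives lower bounds for $K$ itself.

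### 4.4 Minimax Lower Bound

In this subsection the noise is $N(0,\sigma^2)$ and independent of $x$. Estimators may be randomized and may know $K$ and $\rho_X$.

**Theorem 7.** *Let $0<r\le1/2$ and $\lambda>0$. Let $A$ satisfy $\rho_X(A)\le1/(4n)$ and $\tau:=1-\eta_\lambda(A)\le1/4$. For every estimator $\widehat f$ there is $f_\rho$ in the source ball such that, with probability at least $1/4$,*
$$\|\widehat f-f_\rho\|^2\ge\frac1{64}\min\Big\{R^2\Big(\frac\lambda\tau\Big)^{2r},\ \frac{\sigma^2}{n\tau}\Big\}.$$

For kernels with superpolynomial eigenvalue decay, Theorems 3 and 7 give an exact criterion.

**Corollary 8.** *Let Assumption 2 hold for every $\gamma\in(0,1]$, let Assumption 3 hold, and let $0<r\le1/2$. The following are equivalent, with errors understood uniformly over the source ball.*

*(i) For every $\epsilon>0$, some estimator has squared error $O_{\mathbb P}(n^{-1+\epsilon})$.*

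*(ii) For every $\epsilon>0$, $\Theta(\lambda,\lambda^{-2r-\epsilon})=O(\lambda^{-\epsilon})$ as $\lambda\to0$.*

*(iii) For every $\epsilon>0$, KRR-RF with a suitable $\lambda$ and $M\ge n^{\zeta/(2r)}\log n$ has squared error $O_{\mathbb P}(n^{-1+\epsilon})$.*

## 5 Comparison with the Related Work

### 5.1 Comparison with Kernel Ridge Regression

The embedding condition was developed by Steinwart, Hush and Scovel (2009), Fischer and Steinwart (2020), and Zhang, Li and Lin (2024). It corresponds to the case $s=\infty$ of Proposition 2. Analyses based on it use a bound on the ratio in Theorem 6(a), and $\alpha_*$ is the exact exponent at which that bound breaks down. Mollenhauer et al. (2025) treat heavy-tailed noise in the well-specified case through a Fuk–Nagaev inequality. We use an elementary estimate for quadratic forms, which covers all $p\ge2$.

### 5.2 Comparison with Random Feature Methods

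Wang (2026) is the closest work. From its Appendix C we take inequality (10) below and the use of an exceptional set of inputs. The underlying variational view of leverage appears in Avron et al. (2017). Wang controls the remainder in (10) pointwise, using the embedding and the boundedness of the features. We have neither assumption. Instead, we control an operator-valued average of the remainder, which concentrates under the original feature budget.

Lanthaler and Nelsen (2023) obtain capacity-independent rates for bounded misspecified targets. Mei, Misiakiewicz and Montanari (2022) and Defilippis, Loureiro and Misiakiewicz (2024) obtain precise risk formulas under hypercontractivity or concentration assumptions on the eigenfunctions. Avron et al. (2017) and Erdélyi, Musco and Musco (2020) reduce the number of Fourier features by changing their distribution. The reduction in Theorem 9 keeps the plain distribution.

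### 5.3 Comparison with Stability Results for Least Squares

Cohen, Davenport and Leviatan (2013) derive stability from the supremum of the leverage. Candès and Plan (2011) and Hampton and Doostan (2015) truncate such suprema outside a set that the sample is unlikely to meet. Our discarded set may contain many sample points and any fixed fraction below one of a function's energy.

Three other ideas have precedents. Down-weighting rows of large leverage appears in Cohen et al. (2015). Lower bounds on sample covariances are known to need little control of upper tails (Koltchinskii and Mendelson, 2015; Oliveira, 2016). Finally, $\eta_\lambda(A)$ is an analogue of the concentration eigenvalue of Slepian and Pollak (1961).

## 6 Examples

### 6.1 Gaussian Kernel with Gaussian Inputs

Let $\rho_X=N(0,I_d)$ and $K(x,x')=\exp(-|x-x'|^2/(2h^2))$. Use the plain Fourier features $\sqrt2\cos(\xi^\top x+U)$, where $\xi\sim N(0,h^{-2}I_d)$ and $U$ is independent and uniform on $[0,2\pi]$. Put
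$$t=\frac h{\sqrt{h^2+4}},\qquad\vartheta=\frac t{\operatorname{artanh}t}\in(0,1).$$

**Theorem 9.** *(a) We have $\alpha_0=1$ and $\alpha_*=\vartheta$. Moreover $\sup_\omega F_\lambda\ge1/\lambda$, whereas Assumption 3 holds for every $\zeta>\vartheta$.*

*(b) Let $\vartheta<2r\le1$, $\epsilon>0$, $\lambda=n^{-1/(2r)}$ and $M\ge n^{\vartheta/(2r)+\epsilon}$. Under Assumption 4, uniformly over the source ball,*
$$\|\widehat f_{\lambda,M}-f_\rho\|^2=O_{\mathbb P}\big(n^{-1}\log^dn\big).$$

*(c) Let $0<2r<\vartheta$ and let the noise be Gaussian. There is $c>0$ such that, for large $n$, every estimator has squared error at least $n^{-1+c}$ with probability at least $1/4$ for some $f_\rho$ in the source ball.*

For $h=1,2,10$, the threshold $\vartheta$ is about $0.93$, $0.80$, $0.42$. Take $h=10$ and $r=0.3$. Condition (1) then permits no rate better than $n^{-0.6}$, and approaching that rate calls for almost $n$ features. Theorem 9 gives $n^{-1}\log^dn$ with $n^{0.71}$ features.

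### 6.2 Polynomial Decay on a Compact Domain

**Proposition 10.** *For every $\gamma\in(0,1)$ there is a continuous kernel on $[0,1]$, with uniform design, injective $L$ and bounded continuous features, such that $\mu_j=j^{-1/\gamma}$, $\alpha_0=1$, and $\Theta(\lambda,\lambda^{-a})\to1$ for every $a>\gamma$.*

Here (1) requires $r>(1-\gamma)/2$, while Theorem 4(c) gives the minimax rate for every $r\in(0,1/2]$.

## Appendix A. Random Features Operators and Error Decomposition

When $\lambda$ is fixed, we write $P$, $\ell$, $F$, $\eta$ without the subscript. Define the elements
$$z_x=\sum_j\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^{1/2}e_j(x)\,e_j,\qquad q_x=P^{1/2}z_x$$
of $L^2$. Then $\|q_x\|^2\le\|z_x\|^2=q_x(x)=\ell(x)$, and $\int_Az_x\otimes z_x\,d\rho_X=P^{1/2}1_AP^{1/2}$. For $g\in L^2$, expanding in eigenfunctions gives
$$\|P^{1/2}g\|^2+\lambda\|P^{1/2}g\|_{\mathcal H}^2\le\|g\|^2,\qquad\|g-Pg\|^2+\lambda\|Pg\|_{\mathcal H}^2=\langle g,(I-P)g\rangle. \tag{6}$$

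Let $S_M\theta=\phi_M^\top\theta$, $C_M=S_M^*S_M$ and $L_M=S_MS_M^*$. Let $\widehat S_M$ be the matrix with rows $n^{-1/2}\phi_M(x_i)^\top$, and let $\widehat C_M=\widehat S_M^\top\widehat S_M$. An extra subscript $\lambda$ means that $\lambda I$ is added. Put
$$\ell_M(x)=|C_{M,\lambda}^{-1/2}\phi_M(x)|^2,\qquad\mathcal N_M=\int\ell_M\,d\rho_X=\operatorname{Tr}(L_ML_{M,\lambda}^{-1}),\qquad H=\widehat S_M\widehat C_{M,\lambda}^{-1}\widehat S_M^\top .$$
Note that $0\preceq H\preceq I$.

The population solution $\theta_\lambda=C_{M,\lambda}^{-1}S_M^*f_\rho$ has the residual $\Delta=f_\rho-S_M\theta_\lambda=\lambda L_{M,\lambda}^{-1}f_\rho$, and
$$\|\Delta\|^2+\lambda|\theta_\lambda|^2=\lambda\langle f_\rho,L_{M,\lambda}^{-1}f_\rho\rangle. \tag{7}$$
Let $\theta^0$ minimize $J(\theta)=\|S_M\theta-f_\rho\|_n^2+\lambda|\theta|^2$, and let $\mathcal B=|\widehat C_{M,\lambda}^{1/2}(\theta^0-\theta_\lambda)|$. Since $J(\theta_\lambda)=J(\theta^0)+\mathcal B^2$,
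$$\mathcal B^2\le\|\Delta\|_n^2+\lambda|\theta_\lambda|^2. \tag{8}$$
With $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$, we also have $|\widehat C_{M,\lambda}^{1/2}(\widehat\theta-\theta^0)|^2=\boldsymbol\varepsilon^\top H\boldsymbol\varepsilon/n$. Hence, whenever $\widehat C_{M,\lambda}\succeq C_{M,\lambda}/(4\Theta)$,
$$\|\widehat f_{\lambda,M}-f_\rho\|\le\|\Delta\|+2\sqrt\Theta\,\Big(\mathcal B+\sqrt{\boldsymbol\varepsilon^\top H\boldsymbol\varepsilon/n}\Big). \tag{9}$$

## Appendix B. Trimming in the Random Feature Space

The span of the features need not lie in $\mathcal H$, so Definition 1 does not apply to it directly. This appendix transfers the definition to that span. Put
$$u_\omega(x)=\psi(x,\omega)-\langle q_x,\psi_\omega\rangle,\qquad w(x)=\frac1{\lambda M}\sum_{k=1}^Mu_{\omega_k}(x)^2 .$$
For every $\theta$ we have $\phi_M(x)^\top\theta=\langle q_x,S_M\theta\rangle+M^{-1/2}\sum_k\theta_ku_{\omega_k}(x)$. By Cauchy–Schwarz, its square is at most $(\ell(x)+w(x))\,\theta^\top C_{M,\lambda}\theta$. Therefore
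$$\ell_M\le\ell+w. \tag{10}$$
By (2), $u_\omega(x)=\sum_j\frac{\lambda\sqrt{\mu_j}}{\mu_j+\lambda}e_j(x)\chi_j(\omega)$. Thus, almost everywhere,
$$\mathbb E_\omega u_\omega(x)^2\le\lambda\,\ell(x),\qquad\|u_\omega\|^2\le\lambda F(\omega). \tag{11}$$

**Lemma 11.** *With the notation of Theorem 3, assume (4). With probability at least $1-4\delta$ over the features, the following hold.*

*(a) $\frac12L_\lambda\preceq L_{M,\lambda}\preceq\frac32L_\lambda$ and $\mathcal N_M\le4\mathcal N(\lambda)+1$.*

*(b) For every $s\ge3\Theta$, the set $A=\{\ell>b\}\cup\{w>sb\}$ satisfies*
$$\ell_M\le\tfrac43sb\ \text{ on }A^c,\qquad\eta(A)\le1-\frac1\Theta+\frac3{2s},\qquad\Sigma:=S_M^*1_{A^c}S_M+\lambda I\succeq\frac{C_{M,\lambda}}{3\Theta}.$$

*Proof.* Let $G=\{\ell\le b\}$ and consider the positive operators
$$Y(\omega)=(L_\lambda^{-1/2}\psi_\omega)\otimes(L_\lambda^{-1/2}\psi_\omega),\qquad Y'(\omega)=\frac1{\lambda b}\int_Gu_\omega(x)^2\,z_x\otimes z_x\,d\rho_X(x).$$
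We have $\operatorname{Tr}Y=F(\omega)$ and $\mathbb EY=P$. On $G$ we have $\|z_x\|^2=\ell(x)\le b$. So the second bound in (11) gives $\operatorname{Tr}Y'\le F(\omega)$, and the first gives $\mathbb EY'\preceq P$. A bar will denote the average over $\omega_1,\dots,\omega_M$.

Lemma 15 applies to both $Y1\{F\le m\}$ and $Y'1\{F\le m\}$, with $B=m$ and $D=\mathcal N(\lambda)\le N-1$. By Markov's inequality, $\overline{F1\{F>m\}}\le1/8$ with probability at least $1-\delta$. The discarded parts have expectations of norm at most $T(\lambda,m)\le1/8$. So, with probability at least $1-3\delta$,
$$\|\overline Y-P\|\le\tfrac12,\qquad\|\overline{Y'}-\mathbb EY'\|\le\tfrac12. \tag{12}$$
Since $\overline Y-P=L_\lambda^{-1/2}(L_M-L)L_\lambda^{-1/2}$, the operator bounds in (a) follow.

Lemma 16, applied to $F1\{F\le m\}/m$, gives $\overline F\le2\mathcal N(\lambda)+\frac1{35}+\frac18$ outside a further event of probability $\delta$. Then
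$$\mathcal N_M=\frac1M\sum_k\langle\psi_{\omega_k},L_{M,\lambda}^{-1}\psi_{\omega_k}\rangle\le2\overline F\le4\mathcal N(\lambda)+1 .$$

The first claim in (b) follows from (10) and $s\ge3$. For the second, note that $\overline{Y'}=b^{-1}\int_Gw\,z_x\otimes z_x\,d\rho_X$ has norm at most $3/2$ by (12). Hence $\eta(G\cap\{w>sb\})\le3/(2s)$. Subadditivity and $\eta(G^c)=1-1/\Theta$ give the bound on $\eta(A)$. In particular, $1-\eta(A)\ge1/(2\Theta)$.

For the third claim, let $P_M=S_MC_{M,\lambda}^{-1}S_M^*$. By (a), $I-P_M=\lambda L_{M,\lambda}^{-1}\succeq\frac23(I-P)$. Testing on functions supported in $A$ gives
$$\|1_AP_M1_A\|\le1-\tfrac23(1-\eta(A))\le1-\frac1{3\Theta}.$$
The left side equals $\|1_AS_MC_{M,\lambda}^{-1/2}\|^2$. Thus $S_M^*1_AS_M\preceq(1-\frac1{3\Theta})C_{M,\lambda}$. Subtracting this from $C_{M,\lambda}$ completes the proof. ∎

**Lemma 12.** *Fix features in the event of Lemma 11. Suppose $n\ge140\,\Theta sb\log(16n/\delta)$ for some $s\ge3\Theta$. With probability at least $1-2\delta$ over the inputs,*
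$$\widehat C_{M,\lambda}\succeq\frac{C_{M,\lambda}}{4\Theta},\qquad\operatorname{Tr}H\le32\,\Theta N .$$

*Proof.* The matrices $1_{A^c}(x_i)\,\Sigma^{-1/2}\phi_M(x_i)\phi_M(x_i)^\top\Sigma^{-1/2}$ have mean $I-\lambda\Sigma^{-1}$. By Lemma 11(b), their traces are at most $4\Theta sb\le n$. Lemma 15 with $B=D=4\Theta sb$ gives
$$\frac1n\sum_{i:\,x_i\notin A}\phi_M(x_i)\phi_M(x_i)^\top+\lambda I\succeq\tfrac34\Sigma\succeq\frac{C_{M,\lambda}}{4\Theta}.$$
The sample points in $A$ only add positive terms, so the first claim follows.

On this event, $H_{ii}\le\min\{1,4\Theta\ell_M(x_i)/n\}$. These upper bounds are independent. Lemma 16 bounds their sum by $8\Theta\mathcal N_M+\log(1/\delta)\le32\Theta N$. ∎

## Appendix C. Noise Error

**Lemma 13.** *Fix the features and the inputs, and let $D\ge\max\{1,\operatorname{Tr}H\}$. Under Assumption 4, with probability at least $1-2\delta$,*
$$\boldsymbol\varepsilon^\top H\boldsymbol\varepsilon\le\sigma^2\big(D+2(4D/\delta)^{2/p}\big).$$

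*Proof.* All expectations are conditional. The diagonal part has mean at most $\sigma^2D$. Let $W_i=H_{ii}(\varepsilon_i^2-\mathbb E\varepsilon_i^2)$ and $q=p/2$. Since $0\le H_{ii}\le1$, we have $\mathbb E|W_i|^q\le2\sigma^pH_{ii}$.

For independent centered variables and $1\le q\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum W_i|^q\le2\sum\mathbb E|W_i|^q$. By Markov's inequality, $\sum W_i\le\sigma^2(4D/\delta)^{2/p}$ with probability at least $1-\delta$.

The off-diagonal part has second moment at most $2\sigma^4\operatorname{Tr}H^2\le2\sigma^4D$. With probability at least $1-\delta$, it is therefore at most $\sigma^2(2D/\delta)^{1/2}\le\sigma^2(4D/\delta)^{2/p}$. ∎

## Appendix D. Proof of the Main Results

### D.1 Proof of Proposition 2

Since $\mu/(\mu+\lambda)\le(\mu/\lambda)^\beta$, we have $\ell_\lambda\le\lambda^{-\beta}k_\beta$. If $s=\infty$, the set $\{\ell_\lambda>\lambda^{-a}\}$ is null for small $\lambda$. Otherwise,
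$$\int_{\{\ell_\lambda>\lambda^{-a}\}}\ell_\lambda\,d\rho_X\le\lambda^{a(s-1)}\int\ell_\lambda^s\,d\rho_X\le\lambda^{a(s-1)-\beta s}\int k_\beta^s\,d\rho_X\to0 .$$
Now use (3). The last assertion follows from the case $s=\infty$ and $k_1\le\kappa^2$. ∎

### D.2 Proof of Theorem 3

Apply Lemma 11, Lemma 12 with $s=3\Theta$, and Lemma 13 with $D=32\Theta N$. Together they fail with probability at most $8\delta$. By (7) and Lemma 11(a),
$$\|\Delta\|^2+\lambda|\theta_\lambda|^2\le2\mathcal A(\lambda). \tag{13}$$
By (8) and Markov's inequality over the inputs, $\mathcal B^2\le2\mathcal A(\lambda)/\delta$ outside a further event of probability $\delta$. Substitute these bounds into (9). ∎

### D.3 Proof of Theorem 4

Choose $0<a<2r+\gamma$ such that $\Theta(\lambda,\lambda^{-a})$ stays bounded, and in case (c) tends to one. Put $b=\lambda^{-a}=n^{a/(2r+\gamma)}$ and $m=F_0\lambda^{-\zeta}$. For large $n$, the conditions of Theorem 3 hold with $\delta/10$ in place of $\delta$, and $N\le2Q^2\lambda^{-\gamma}$. Also $\lambda^{-\gamma}/n=\lambda^{2r}$, and
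$$\mathcal A(\lambda)=\lambda^{2r}\sum_j\frac{\lambda^{1-2r}\mu_j^{2r}}{\mu_j+\lambda}\langle g_\rho,e_j\rangle^2\le R^2\lambda^{2r}, \tag{14}$$
because each fraction is at most one. This proves (a).

If $p>2$, then $(N/\delta)^{2/p}=o(\lambda^{-\gamma})$. If $r<1/2$, each fraction in (14) tends to zero, so $\mathcal A(\lambda)=o(\lambda^{2r})$ by dominated convergence. This proves (b).

For (c), use Lemmas 11–13 at level $\delta/10$ with $s=\log n$, which is admissible for large $n$. In view of (9) and (13), it suffices to show that $\mathcal B\le(C+o_{\mathbb P}(1))\lambda^r$ on their common event. Every $o_{\mathbb P}$ term below is restricted to that event and is uniform in $f_\rho$ and $M$.

The normal equations give
$$\widehat C_{M,\lambda}(\theta^0-\theta_\lambda)=\frac1n\sum_i\phi_M(x_i)\Delta(x_i)-\lambda\theta_\lambda .$$
Split the sum according to the set $A$ of Lemma 11. Since $H\preceq I$,
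$$\mathcal B\le2\sqrt\Theta\,|Z|+\|1_A\Delta\|_n+\sqrt\lambda\,|\theta_\lambda|,\qquad Z=\frac1n\sum_{i:\,x_i\notin A}C_{M,\lambda}^{-1/2}\phi_M(x_i)\Delta(x_i).$$
Given the features, $|\mathbb EZ|\le\|\Delta\|$ and $\mathbb E|Z-\mathbb EZ|^2\le\frac{4sb}{3n}\|\Delta\|^2$, where $sb/n\to0$. By (13) and (14), the first and third terms are at most $(C+o_{\mathbb P}(1))\lambda^r$. By Markov's inequality, it remains to prove that $\|1_A\Delta\|=o_{\mathbb P}(\lambda^r)$.

Let $v=(I-P_\lambda)f_\rho$ and $g=L_\lambda^{-1/2}f_\rho$, so that $\lambda\|g\|^2=\mathcal A(\lambda)$. The resolvent identity gives $\Delta-v=\lambda L_{M,\lambda}^{-1}L_\lambda^{1/2}(P_\lambda-\overline Y)g$. Hence $\|\Delta-v\|\le\sqrt{2\lambda}\,\|(P_\lambda-\overline Y)g\|$. Splitting $Y$ at $F=m$ yields
$$\mathbb E\|(P_\lambda-\overline Y)g\|\le\big(\sqrt{m/M}+2T(\lambda,m)\big)\|g\|=o(1)\,\|g\| .$$
Thus $\|\Delta-v\|=o_{\mathbb P}(\lambda^r)$.

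Finally, let $\tau=(1-1/\Theta+3/(2s))^{1/2}$, which tends to zero. Lemma 11(b) gives $\eta_\lambda(A)\le\tau^2$. Since $P_{\tau\lambda}^2\preceq P_\lambda/\tau$, we get $\|1_AP_{\tau\lambda}\|^2\le\tau$. The source condition gives $\|(I-P_{\lambda'})f_\rho\|\le R(\lambda')^r$ for every $\lambda'>0$. Consequently,
$$\|1_Av\|\le\|1_AP_{\tau\lambda}v\|+\|(I-P_{\tau\lambda})v\|\le(\sqrt\tau+\tau^r)R\lambda^r=o(\lambda^r).\qquad∎$$

### D.4 Proof of Theorem 6

We first show that labels at points of large leverage can be fitted at negligible cost.

**Lemma 14.** *Let $\|f\|\le1$, $b\ge n$ and $E\subset\{\ell_\lambda\ge b\}$. There is a function $v\in\mathcal H$, depending on the inputs, such that*
$$\mathbb E\big[\|v\|^2+\lambda\|v\|_{\mathcal H}^2\big]\le\frac{2n}b,\qquad\mathbb E\|f-v\|_n^2\le2\|1_{E^c}f\|^2+\frac{4n}b .$$

*Proof.* Let $c=f/\ell$ on $E$ and $c=0$ elsewhere. For $I\subset\{1,\dots,n\}$, put $v_I=\sum_{i\in I}c(x_i)q_{x_i}$. By (6) and independence,
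$$\mathbb E\big[\|v_I\|^2+\lambda\|v_I\|_{\mathcal H}^2\big]\le\mathbb E\Big\|\sum_{i\in I}c(x_i)z_{x_i}\Big\|^2\le n\int c^2\ell\,d\rho_X+n^2\|P^{1/2}c\|^2\le\frac nb+\frac{n^2}{b^2}\le\frac{2n}b .$$
Let $v$ be the full sum, and let $v_{-i}$ omit the index $i$. Because $q_x(x)=\ell(x)$,
$$f(x_i)-v(x_i)=(1_{E^c}f)(x_i)-v_{-i}(x_i).$$
The function $v_{-i}$ is independent of $x_i$, so $\mathbb Ev_{-i}(x_i)^2=\mathbb E\|v_{-i}\|^2\le2n/b$. ∎

**Step 1: concentrated functions.** Choose $a\in(2r+\gamma,\alpha_*)$ and put $b_n=\lambda_{n-1}^{-a}$, so that $n/b_n\to0$. For $\lambda\in[\lambda_n,\lambda_{n-1}]$, monotonicity gives $\Theta(\lambda,\lambda^{-a})\le\Theta_n:=\Theta(\lambda_n,b_n)$. Hence $\Theta_n\to\infty$ along a subsequence, to which we restrict $n$.

Let $E_n=\{\ell_{\lambda_n}>b_n\}$, and let $g_n$ be a unit top eigenvector of $1_{E_n}P_{\lambda_n}1_{E_n}$. It is supported in $E_n$ and satisfies
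$$\langle g_n,(I-P_{\lambda_n})g_n\rangle=1/\Theta_n. \tag{15}$$
Moreover $\rho_X(E_n)\le\mathcal N(\lambda_n)/b_n\le Q^2n/b_n\to0$, so $g_n\to0$ weakly.

**Step 2: proof of (a).** Let $f=P_{\lambda_n}g_n$. By (6) and (15), $\|f\|\to1$, $\|1_{E_n^c}f\|\to0$ and $\lambda_n\|f\|_{\mathcal H}^2\to0$. Take $v$ from Lemma 14. Then, in probability, $\|f-v\|\to1$ and $\|f-v\|_n^2+\lambda_n\|f-v\|_{\mathcal H}^2\to0$.

**Step 3: the kernel $K'$.** Put $\Lambda_k=4^{k/r}$, $\epsilon_k=1/(k\Lambda_k)$ and $s_1=1$. Given $s_k>0$, let $\Pi$ be the spectral projection of $L$ onto $(\Lambda_k\lambda_n,s_k]$. By (15),
$$\|g_n-\Pi g_n\|^2\le\frac{1+\Lambda_k}{\Theta_n}+\sum_{j:\,\mu_j>s_k}\langle g_n,e_j\rangle^2\to0\qquad(n\to\infty).$$
We can therefore choose $n=n_k>n_{k-1}$ with $n/b_n\le\epsilon_k$ such that $f_k=\Pi g_n/\|\Pi g_n\|$ satisfies $\|1_{E_n^c}f_k\|^2<\epsilon_k$. By monotone convergence, we can then choose $s_{k+1}\in(0,\lambda_{n_k})$ such that
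$$E_k'=\Big\{x:\sum_{j:\,\mu_j>s_{k+1}}\frac{\mu_j\,e_j(x)^2}{\mu_j+\lambda_{n_k}}>b_{n_k}\Big\}\quad\text{satisfies}\quad\|1_{(E_k')^c}f_k\|^2<\epsilon_k .$$

Let $\nu_k=\Lambda_k\lambda_{n_k}$. The intervals $(\nu_k,s_k]$ are disjoint. Define $\mu_j'=\nu_k$ if $\mu_j\in(\nu_k,s_k]$ for some $k$, and $\mu_j'=\mu_j$ otherwise. Let $L'$, $\mathcal H'$ and $\ell'$ refer to the resulting kernel $K'$. The $f_k$ are orthonormal, and $L'f_k=\nu_kf_k$.

Each eigenvalue above $s_{k+1}$ is either unchanged or remains at least $\lambda_{n_k}$. Hence $\ell'_{\lambda_{n_k}}\ge b_{n_k}/2$ on $E_k'$.

**Step 4: KRR misses $f_k$.** Let $\widehat f_k$ be KRR with $K'$, sample size $n=n_k$, parameter $\lambda=\lambda_{n_k}$ and noiseless labels $f_k(x_i)$. Apply Lemma 14 to $K'$, $f_k$, $E_k'$ and $b=b_{n_k}/2$. Comparing objective values gives
$$\lambda\,\mathbb E\|\widehat f_k\|_{\mathcal H'}^2\le\mathbb E\big[\|f_k-v\|_n^2+\lambda\|v\|_{\mathcal H'}^2\big]\le14\epsilon_k .$$
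Since $\langle\widehat f_k,f_k\rangle^2\le\nu_k\|\widehat f_k\|_{\mathcal H'}^2$, Markov's inequality yields
$$\mathbb P\big(\langle\widehat f_k,f_k\rangle>1/2\big)\le56/k. \tag{16}$$

**Step 5: a single target.** For signs $\varsigma=(\varsigma_k)$, let $f^\varsigma=R\sum_k\varsigma_k2^{-k}\nu_k^rf_k$. It lies in the source ball of $K'$. Let $Z_k=\langle\widehat f_{\lambda_{n_k}}-f^\varsigma,f_k\rangle$, computed from $n_k$ noisy observations of $f^\varsigma$.

KRR is linear in the labels. Outside the event in (16), flipping $\varsigma_k$ therefore changes $Z_k$ by at least $R2^{-k}\nu_k^r=R2^k\lambda_{n_k}^r$. So one of the two signs gives $|Z_k|\ge R2^{k-1}\lambda_{n_k}^r$. For independent uniform signs,
$$\mathbb E_\varsigma\,\mathbb P\big(|Z_k|\ge R2^{k-1}\lambda_{n_k}^r\big)\ge\tfrac12(1-56/k).$$
By the reverse Fatou lemma, some fixed $\varsigma$ makes the limit superior of these probabilities at least $1/2$. Since $\|\widehat f_{\lambda_{n_k}}-f^\varsigma\|\ge|Z_k|$, this proves (b) for KRR.

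For KRR-RF, let $\mathbf K_M$ be the matrix with entries $\phi_M(x_i)^\top\phi_M(x_j)$, and let $\mathbf y=(y_i)$. Then
$$\langle\widehat f_{\lambda,M},f_k\rangle=\sum_i\big[(\mathbf K_M+n\lambda I)^{-1}\mathbf y\big]_i\,(L_Mf_k)(x_i).$$
For fixed $n$ and $\lambda$, the law of large numbers shows that this tends almost surely to $\langle\widehat f_\lambda,f_k\rangle$ as $M\to\infty$. Choose $M_{n_k}^0$ so that, for all $M\ge M_{n_k}^0$, the difference exceeds $R2^{k-2}\lambda_{n_k}^r$ with probability at most $1/k$. ∎

### D.5 Proof of Theorem 7

Let $g$ be a unit top eigenvector of $1_AP1_A$, and let $f=Pg$. By (6), $\|g-f\|^2+\lambda\|f\|_{\mathcal H}^2=\tau$. Hence $1/2\le\|f\|\le1$ and $\|1_{A^c}f\|^2\le\tau$. Hölder's inequality gives
$$\|L^{-r}f\|^2\le\|f\|^{2-4r}\|f\|_{\mathcal H}^{4r}\le(\tau/\lambda)^{2r}.$$
Put $c^2=\frac1{16}\min\{R^2(\lambda/\tau)^{2r},\sigma^2/(n\tau)\}$. Then $cf$ and $-cf$ lie in the source ball and are at distance at least $c$.

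Given the inputs, the two laws of the labels have total variation distance at most $c\sqrt n\,\|f\|_n/\sigma$. Separating the event that some input falls in $A$, the two laws of the sample have distance at most $n\rho_X(A)+c\sqrt{n\tau}/\sigma\le1/2$.

The events $\{\|\widehat f-cf\|<c/2\}$ and $\{\|\widehat f+cf\|<c/2\}$ are disjoint. So the two failure probabilities sum to at least $1/2$. ∎

### D.6 Proof of Corollary 8

Clearly (iii) implies (i).

Assume (i) and fix $\epsilon>0$. For small $\lambda$, let $n=\lceil\lambda^{-2r}\rceil$, $A=\{\ell_\lambda>\lambda^{-2r-\epsilon}\}$ and $\Theta=\Theta(\lambda,\lambda^{-2r-\epsilon})$. Then $\rho_X(A)\le\mathcal N(\lambda)\lambda^{2r+\epsilon}\le1/(4n)$. If $\Theta\ge4$, Theorem 7 gives a lower bound of order $\Theta^{2r}/n$. Thus $\Theta^{2r}=O(n^\epsilon)$, which is (ii).

Assume (ii). Take $\lambda=n^{-1/(2r+4\epsilon)}$, $b=\lambda^{-2r-\epsilon}$ and $m=F_0\lambda^{-\zeta}$. Then $\Theta^2b=O(n\lambda^\epsilon)$ and $\log N=o(\log n)$, so Theorem 3 applies for large $n$. It gives the error $O_{\mathbb P}(\lambda^{2r-\epsilon})$. As $\epsilon$ is arbitrary, (iii) follows. ∎

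## Appendix E. Proofs for the Examples

### E.1 Proof of Theorem 9

**Spectrum.** The variable $z=x/\sqrt{2t}$ has density $\varrho(z)=(t/\pi)^{d/2}e^{-t|z|^2}$. Let $\varphi_{\mathbf k}$, $\mathbf k\in\mathbb N_0^d$, be the Hermite functions, orthonormal for Lebesgue measure. Mehler's formula states that, for $u>0$,
$$\sum_{\mathbf k}e^{-2u|\mathbf k|_1}\varphi_{\mathbf k}(z)\varphi_{\mathbf k}(z')=\frac{\exp\big(-\frac{\tanh u}4|z+z'|^2-\frac{\coth u}4|z-z'|^2\big)}{(\pi(1-e^{-4u}))^{d/2}} .$$
Let $u_0=\operatorname{artanh}t$. Since $t^2(1+4/h^2)=1$, the function $\sqrt{\varrho(z)\varrho(z')}\,K(x,x')$ is a constant multiple of the right side at $u=u_0$. This gives the known eigensystem (Rasmussen and Williams, 2006, Section 4.3.1):
$$\mu_{\mathbf k}=c_0e^{-2u_0|\mathbf k|_1},\qquad e_{\mathbf k}=\varphi_{\mathbf k}/\sqrt\varrho .$$
In particular, $\mathcal N(\lambda)=O(\log^d(1/\lambda))$.

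**Upper bound on $\alpha_*$.** Let $t_\beta=\tanh(\beta u_0)$. Mehler's formula on the diagonal gives $k_\beta=c_\beta e^{(t-t_\beta)|z|^2}$. This is unbounded for $\beta<1$, so $\alpha_0=1$. It lies in $L^s(\rho_X)$ whenever $1-1/s<t_\beta/t$. Hence Proposition 2 applies to every $a>\beta t/t_\beta$. Letting $\beta\to0$, it applies to every $a>t/u_0=\vartheta$.

**Features.** On complex $L^2$, define $(Vf)(x')=\int e^{ix^\top x'/h}f(x)\,d\rho_X(x)$. Then $V^*V=VV^*=L$. So $V/\sqrt\mu$ acts unitarily on the eigenspace of $L$ with eigenvalue $\mu$. It follows that
$$F_\lambda(\xi,U)\le2\sum_j\frac{|Ve_j(h\xi)|^2}{\mu_j+\lambda}=2\,\ell_\lambda(h\xi).$$
Since $h\xi\sim\rho_X$, Proposition 2 gives $T(\lambda,2\lambda^{-\zeta})\to0$ for every $\zeta>\vartheta$. On the other hand, as $|\xi|\to\infty$, the feature tends weakly to zero and its norm tends to one. Since $P_\lambda$ is compact, $\lambda F_\lambda=\|\psi_\omega\|^2-\langle\psi_\omega,P_\lambda\psi_\omega\rangle\to1$.

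Part (b) now follows from Theorem 3 and (14). Take $b=\lambda^{-a}$ with $a\in(\vartheta,2r)$, and $m=2\lambda^{-\zeta}$ with $\zeta\in(\vartheta,\vartheta+2r\epsilon)$.

**Lower bounds.** Fix $\epsilon\in(0,1)$. Put $\nu=(1-\epsilon)\log(1/\lambda)/(2u_0)$ and $z^0=(\sqrt{2\nu},0,\dots,0)$. Define
$$f=\pi^{-d/4}e^{-|z-z^0|^2/2}/\sqrt\varrho,\qquad A=\{z_1\ge(1-\epsilon)\sqrt{2\nu}\}.$$
Then $\|f\|=1$, and Gaussian tail bounds give
$$\rho_X(A)\le e^{-2t\nu(1-\epsilon)^2}=\lambda^{(1-\epsilon)^3\vartheta},\qquad\|1_{A^c}f\|^2\le e^{-2\epsilon^2\nu}.$$
The generating function of the Hermite polynomials gives $\langle f,e_{(k,0,\dots,0)}\rangle^2=e^{-\nu}\nu^k/k!$, and all other coefficients vanish. So, for $\beta\in(0,1]$,
$$\langle f,(I-P_\lambda)f\rangle\le\sum_{k\ge0}\frac{e^{-\nu}\nu^k}{k!}\Big(\frac{\lambda e^{2u_0k}}{c_0}\Big)^\beta=c_0^{-\beta}\lambda^{\beta-(1-\epsilon)(e^{2\beta u_0}-1)/(2u_0)} .$$
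The last exponent is positive for small $\beta$. Testing with $1_Af/\|1_Af\|$ shows that $1-\eta_\lambda(A)\le\lambda^{c_1}$ for some $c_1>0$ and all small $\lambda$.

If $a<(1-\epsilon)^3\vartheta$, then subadditivity and (3) give
$$\eta_\lambda(\{\ell_\lambda>\lambda^{-a}\})\ge\eta_\lambda(A)-\lambda^{-a}\rho_X(A)\to1 .$$
Hence $\alpha_*\ge\vartheta$, which completes (a).

For (c), choose $\epsilon$ with $(1-\epsilon)^3\vartheta>2r$, and take $\lambda=n^{-1/(2r)}$. Then $\rho_X(A)\le1/(4n)$ for large $n$. Theorem 7 gives a lower bound of order $n^{-1+c_1}$. ∎

### E.2 Proof of Proposition 10

Start from the basis $c_1=1$, $c_j=\sqrt2\cos(\pi(j-1)x)$ for $j\ge2$. For $k\ge1$, let $B_k=2^{k/(2\gamma)}/k$. Choose disjoint finite sets $I_k$ of odd integers larger than one, with sizes $N_k\ge e^{2B_k}$. Put $D_k=N_k^{-1/2}\sum_{j\in I_k}c_j$.

Let $O$ rotate each plane $\operatorname{span}(c_{2^k},D_k)$ by the angle $a_k=\arcsin(B_k/\sqrt{N_k})$, and fix the orthogonal complement of these planes. The functions $e_j=Oc_j$ form a continuous orthonormal basis. We have
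$$e_{2^k}=c_{2^k}\cos a_k+D_k\sin a_k,\qquad e_j=c_j+N_k^{-1/2}(OD_k-D_k)\quad(j\in I_k).$$
Since $\|D_k\|_\infty=D_k(0)=\sqrt{2N_k}$, we get $\sqrt2B_k\le\|e_{2^k}\|_\infty\le\sqrt2(B_k+1)$. All other $e_j$ are bounded by $3\sqrt2$. For $s\ge2$,
$$\int_0^1|D_k\sin a_k|^s\,dx\le(\sqrt2B_k)^{s-2}B_k^2e^{-2B_k},$$
which is bounded in $k$. Thus $\sup_j\|e_j\|_{L^s}<\infty$ for every finite $s$.

Set $\mu_j=j^{-1/\gamma}$. Then $k_\beta\in L^s$ for all $\beta>\gamma$ and $s<\infty$, and Proposition 2 gives the claim about $\Theta$. For $\beta<1$ we have $\mu_{2^k}^\beta B_k^2\to\infty$, so $\alpha_0=1$.

Finally, $W=\sum_j\mu_j\|e_j\|_\infty^2$ is finite, so $K$ is continuous. It is represented by the bounded features $\psi(x,j)=\sqrt W\,e_j(x)/\|e_j\|_\infty$, drawn with probabilities $\mu_j\|e_j\|_\infty^2/W$. ∎

## Appendix F. Useful Lemmas

**Lemma 15.** *Let $Y_1,\dots,Y_k$ be i.i.d. positive trace-class operators on a separable Hilbert space, with $\|Y_i\|\le B$, $\mathbb EY_i\preceq I$ and $\operatorname{Tr}\mathbb EY_i\le D$. Let $\delta\in(0,1)$. If $k\ge35B\log(8(D+1)/\delta)$, then $\|k^{-1}\sum_iY_i-\mathbb EY_1\|\le1/4$ with probability at least $1-\delta$.*

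*Proof.* We use Theorem 7.7.1 of Tropp (2015). It concerns independent centered symmetric matrices with $\lambda_{\max}(X_i)\le B$ and $\sum_i\mathbb EX_i^2\preceq V$. With $v=\|V\|$ and $u\ge\sqrt v+B/3$, it states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge u\Big)\le\frac{4\operatorname{Tr}V}v\exp\Big(-\frac{u^2/2}{v+Bu/3}\Big).$$
In finite dimension, take $X_i=\pm(Y_i-\mathbb EY_i)$, $u=k/4$ and $V=kBV_0$. Here $V_0$ is $\mathbb EY_1$ with one top eigenvalue raised to one. The condition on $u$ holds because $k\ge70B$. The two tails sum to at most $8(D+1)e^{-3k/(104B)}\le\delta$.

In infinite dimension, apply this to the compressions to the first $q$ basis vectors. They satisfy the same hypotheses, and the norms of the compressed deviations increase to the full norm as $q\to\infty$. ∎

**Lemma 16.** *If $W_i\in[0,1]$ are independent, then $\sum_iW_i\le2\sum_i\mathbb EW_i+\log(1/\delta)$ with probability at least $1-\delta$.*

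*Proof.* By convexity, $\mathbb Ee^{W_i}\le1+(e-1)\mathbb EW_i\le e^{2\mathbb EW_i}$. Apply Markov's inequality to $e^{\sum W_i}$. ∎

## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*.
- E. Candès and Y. Plan (2011). A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory* 57.
- A. Caponnetto and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- A. Cohen, M. Davenport and D. Leviatan (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- L. Defilippis, B. Loureiro and T. Misiakiewicz (2024). Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
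- T. Erdélyi, C. Musco and C. Musco (2020). Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340.
- S. Fischer and I. Steinwart (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
- J. Hampton and A. Doostan (2015). Coherence motivated sampling and convergence analysis of least-squares polynomial chaos regression. *Comput. Methods Appl. Mech. Engrg.* 290. arXiv:1410.1931.
- V. Koltchinskii and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- S. Lanthaler and N. Nelsen (2023). Error bounds for learning with vector-valued random features. *NeurIPS*. arXiv:2305.17170.
- S. Mei, T. Misiakiewicz and A. Montanari (2022). Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. *Appl. Comput. Harmon. Anal.* 59.
- M. Mollenhauer, N. Mücke, D. Meunier and A. Gretton (2025). Regularized least squares learning with heavy-tailed noise is minimax optimal. *NeurIPS*.
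- R. Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields* 166.
- A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- C. Rasmussen and C. Williams (2006). *Gaussian Processes for Machine Learning*. MIT Press.
- A. Rudi and L. Rosasco (2017). Generalization properties of learning with random features. *NeurIPS*.
- D. Slepian and H. Pollak (1961). Prolate spheroidal wave functions, Fourier analysis and uncertainty I. *Bell Syst. Tech. J.* 40.
- I. Steinwart, D. Hush and C. Scovel (2009). Optimal rates for regularized least squares regression. *COLT*.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
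- C. Wang (2026). On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333.
- H. Zhang, Y. Li and Q. Lin (2024). On the optimality of misspecified spectral algorithms. *JMLR* 25.
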